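\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsfonts,amsthm}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bz}{\mathbf{z}}
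\newcommand{\cU}{\mathcal{U}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{The Asymptotic Price of Secrecy in Multi-User Linearly-Separable Computing for Almost All Requests over a Finite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-user linearly-separable distributed computing, a scheme is a factorization $\bF=\bD\bE$ of the request matrix, and the densities $\gamma$ of $\bE$ and $\delta$ of $\bD$ are its computation and communication costs. Jafarpisheh, Khalesi and Elia recently gave a rank test that decides whether a given factorization can be made secure. The test does not say which costs secure schemes can reach. Over a fixed finite field, the optimal tradeoff was open even without secrecy.

We determine this tradeoff asymptotically for one-shot linear schemes over every fixed field $\mathbf{GF}(q)$, for all but an exponentially small fraction of the request matrices. We assume that the numbers of users and messages are proportional to the number $N$ of servers, with $K/N\to\kappa\in(0,1)$ and $L/N\to\lambda\ge\kappa$. Secure computation is then possible above, and impossible below, the curve
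\[
\frac{H_q(\gamma)}{\kappa}+\frac{H_q(\min\{\delta,1-\kappa\})}{\lambda}=1 .
\]
Without secrecy the minimum is replaced by $\delta$, so secrecy is asymptotically free whenever $\delta\le1-\kappa$. We also find the threshold against any fixed number of colluding users. The main step shows that, for $K\le N$ and up to the counting bound, the product of two sparse random matrices retains all but $o(N^2)$ of their entropy. The result is existential and does not give an efficient algorithm.
\end{abstract}

\section{Introduction}
When many users query the same data through a common pool of servers, coding allows one computation and one broadcast to serve several of them. The saving has a side effect. Each user receives many coded symbols in order to recover a single value, and these symbols may reveal functions of the data that the user is not entitled to know.

A designer therefore needs to know how much of the coding gain survives once secrecy is imposed. To answer this, one must compare the best secure scheme with the best unrestricted one. Over a fixed finite field neither optimum was known. This paper finds both, for large systems and typical requests.

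\subsection{Linearly Separable Computation}
There are $L$ messages $\bw\in\FF^L$, each the output of a costly subfunction, and $K$ users who request the entries of $\bF\bw$. Following~\cite{KE}, a scheme with $N$ servers is a factorization $\bF=\bD\bE$ with $\bD\in\FF^{K\times N}$ and $\bE\in\FF^{N\times L}$. A nonzero entry of $\bE$ assigns a subfunction to a server, and a nonzero entry of $\bD$ activates a link from a server to a user. Both factors should thus be sparse.

Over $\mathbf{GF}(q)$ there are $q^{KL}$ request matrices, so the two factors together must carry $KL$ symbols of information. If $\bD$ is fixed in advance, then $\bE$ carries all of them, and the problem is one of covering codes. To do better, both factors must depend on $\bF$. One then has to solve $KL$ bilinear equations inside a product of Hamming balls, and this is the main difficulty.

\subsection{Related Works}
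Khalesi and Elia~\cite{KE} introduced the multi-user problem. They placed the optimal computation cost between $H_q^{-1}(\log_q(L)/N)$ and $H_q^{-1}(K/N)$, and reached the upper end with covering codes at vanishing communication cost. When $L$ is proportional to $N$, the lower end tends to zero, and neither bound depends on $\delta$. The tessellation schemes of~\cite{Tess} treat the real field under a disjoint-support assumption. Namboodiri, Peter, Malak and Elia~\cite{NPME} constrain each server separately and prove a counting converse over $\mathbf{GF}(q)$. Their scheme meets it as $q\to\infty$ under divisibility conditions, and is within a constant factor of it when $q\ge L$. Our converse is a count of the same kind.

Secrecy was studied for a single user by Wan, Sun, Ji and Caire~\cite{WSJC}, and for many users by Jafarpisheh, Khalesi and Elia~\cite{JKE}. The latter work is our starting point. It shows that a factorization can be secured exactly when $\bD$ passes a rank test, secures it with randomness from $\mathrm{Null}(\bD)$, and derives the necessary condition $\delta\le1-(K-1)/N$. When the test fails, its design calls for another factorization, but the existence of an equally cheap one is not addressed.

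Our proof passes through matrix factorization at a rank proportional to the dimensions. Over $\mathbb{R}$, that problem has been analyzed with the non-rigorous replica method~\cite{KKMSZ}. We borrow several ideas from other areas: the cavity scheme of Aizenman, Sims and Starr~\cite{ASS}, the list-decoding argument of Zyablov and Pinsker~\cite{ZP}, soft covering~\cite{Wyner}, and Marton's coupling proof of the blowing-up lemma~\cite{Marton}. The one deep result that we use without proof is the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite{GGMT}. Abbe, Sandon, Shashkov and Viazovska~\cite{ASSV} earlier combined that theorem with code symmetry in their study of Reed--Muller codes.

\subsection{Main Contributions}
All results concern one-shot linear schemes over a fixed finite field, with $K$, $L$ and $N$ growing proportionally.
\begin{itemize}
\item \textbf{The feasible region:} For $\kappa<1$ and every fixed coalition size $t\ge0$, we find a sharp threshold in the $(\gamma,\delta)$ plane. On one side, all but a $q^{-\Omega(N^2)}$ fraction of the request matrices have a secure scheme. On the other side, only such a fraction do. The case $t=1$ is the model of~\cite{JKE}, and the case $t=0$ is the model of~\cite{KE}.
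\item \textbf{The price of secrecy:} For these typical requests, secrecy against single users costs asymptotically nothing if $\delta\le1-\kappa$ or $\kappa\le1/q$. In all other cases we compute the extra cost. For every $\delta>0$ and every fixed $t$, the optimal secure computation cost is strictly below the covering-code cost $H_q^{-1}(\kappa)$.
\item \textbf{The entropy of a sparse product:} For $K\le N$, we show that $H(\bD,\bE\mid\bD\bE)=o(N^2)$ whenever the entropy of the sparse random factors is below $KL$ by a constant factor. This statement does not involve secrecy, and it is the core of the achievability proof.
\end{itemize}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:design} gives the design, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

\section{System Model}
\label{sec:model}
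Let $\FF=\mathbf{GF}(q)$. All logarithms and entropies are to base $q$. For $0\le x\le1-1/q$, put
\[
H_q(x)=x\log(q-1)-x\log x-(1-x)\log(1-x),
\]
and let $H_q^{-1}$ be its inverse on this interval. For $x>1-1/q$, put $H_q(x)=1$. A Hamming ball of radius $xn$ in $\FF^n$ then has at most $q^{nH_q(x)}$ points.

We use the $(N,K,L)$ system of~\cite{JKE}, with $N\ge K$ and $L\ge K$. The message vector $\bw$ is uniform on $\FF^L$. The request matrix $\bF$ has rank $K$ and rows $\mb f_1\tr,\dots,\mb f_K\tr$. Knowing $\bF$, the master node selects an encoding matrix $\bE$ and a decoding matrix $\bD$ with rows $\mb d_1\tr,\dots,\mb d_K\tr$. All three matrices are public. Server $n$ sends the single symbol $A_n$, where
\begin{align}
\mb A=\bE\bw+\bz .
\end{align}
The mask $\bz\in\FF^N$ is any function of the servers' common randomness, which is independent of $\bw$ and hidden from the users. User $k$ receives $A_n$ for $n\in\mathrm{Sup}(\mb d_k)$ and outputs $\mb d_k\tr\mb A$. \emph{Correctness} means that this output always equals $\mb f_k\tr\bw$. Equivalently,
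\begin{align}
\bD\bE=\bF\quad\text{and}\quad\bD\bz=\mb 0 .
\label{eq:correct}
\end{align}

A coalition $\cT\subseteq[K]$ observes the servers in $S_{\cT}=\bigcup_{k\in\cT}\mathrm{Sup}(\mb d_k)$. The scheme is \emph{$t$-secure} if
\begin{align}
I\big(\bw;\mb A_{S_{\cT}}\mid(\mb f_k\tr\bw)_{k\in\cT}\big)=0
\quad\text{whenever }|\cT|\le t .
\label{eq:secure}
\end{align}
For $t=1$ this is the perfect data secrecy of~\cite{JKE}, and for $t=0$ it is no constraint.

With $w_{\mathsf H}$ denoting the Hamming weight, the \emph{computation cost} is $\max_l w_{\mathsf H}(\bE(:,l))/N$, and the \emph{communication cost} is $w_{\mathsf H}(\bD)/(KN)$.

\begin{Definition}
A pair $(\gamma,\delta)$ is \emph{$t$-feasible for $\bF$} if some correct and $t$-secure scheme for $\bF$ has computation cost at most $\gamma$ and communication cost at most $\delta$.
\end{Definition}

\section{Main Results}
\label{sec:results}
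Lemma~\ref{lem:rank} turns secrecy into a condition on $\bD$. Theorem~\ref{thm:region} gives the feasible region, and Theorem~\ref{thm:entropy} is the entropy estimate behind it.

The first lemma is the rank test of~\cite{JKE}, written for coalitions. Since $\bF$ has full rank, no non-degeneracy assumption on $\bE$ is needed.

\begin{Lemma}
\label{lem:rank}
A factorization $\bF=\bD\bE$ admits a mask that makes it correct and $t$-secure if and only if
\begin{align}
\mathrm{Rank}\big(\bD(:,[N]\setminus S_{\cT})\big)=K-|\cT|
\quad\text{whenever }|\cT|\le t .
\label{eq:rank}
\end{align}
In that case, $\bz$ may be taken uniform on $\mathrm{Null}(\bD)$.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rank}.
\end{IEEEproof}

To state the region, define
\begin{align}
\Psi_t(\delta,\kappa)=\max\big\{\Ex H_q(\Theta):\ &\Ex\Theta\le\delta,\nonumber\\
&\Ex(1-\Theta)^t\ge\kappa\big\},
\label{eq:Psi}
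\end{align}
where $\Theta$ ranges over the random variables in $[0,1]$, and $0^0=1$. One may think of $\Theta$ as the fraction of the users reached by a randomly chosen server. The laws on $[0,1]$ form a weakly compact set, so the maximum exists and is upper semicontinuous in $\kappa$. By Jensen's inequality,
\begin{align}
\Psi_0(\delta,\kappa)=H_q(\delta),\quad
\Psi_1(\delta,\kappa)=H_q(\min\{\delta,1-\kappa\}).
\end{align}

\begin{Theorem}
\label{thm:region}
Fix $q$, an integer $t\ge0$, and $\gamma,\delta\in(0,1]$. Let $N\to\infty$ with $K/N\to\kappa\in(0,1)$ and $L/N\to\lambda\in[\kappa,\infty)$, and put
\begin{align}
\Lambda=\frac{H_q(\gamma)}{\kappa}+\frac{\Psi_t(\delta,\kappa)}{\lambda}.
\end{align}
There is $c>0$ such that the following hold for all large $N$.
\begin{enumerate}
\item If $\Lambda>1$, then $(\gamma,\delta)$ is $t$-feasible for all but a fraction $q^{-cN^2}$ of the full-rank request matrices.
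\item If $\Lambda<1$, then $(\gamma,\delta)$ is $t$-feasible for at most a fraction $q^{-cN^2}$ of them.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Part~1 is proved in Section~\ref{sec:design}, and part~2 in Appendix~\ref{app:converse}.
\end{IEEEproof}

\begin{Corollary}
\label{cor:price}
In the setting of Theorem~\ref{thm:region}, let $\bF$ be a uniformly random full-rank matrix. The least computation cost of a $t$-secure scheme with communication cost at most $\delta$ converges in probability to
\begin{align}
\gamma_t^*(\delta)=H_q^{-1}\Big(\kappa\max\Big\{0,\,1-\frac{\Psi_t(\delta,\kappa)}{\lambda}\Big\}\Big).
\label{eq:gstar}
\end{align}
Let $\delta_*=\min\{\delta,1-1/q\}$. Then $\gamma_t^*(\delta)=\gamma_0^*(\delta)$ if and only if $(1-\delta_*)^t\ge\kappa$ or $\gamma_t^*(\delta)=0$.
\end{Corollary}
\begin{IEEEproof}
We have $\Lambda>1$ for $\gamma>\gamma_t^*(\delta)$ and $\Lambda<1$ for $0<\gamma<\gamma_t^*(\delta)$, which gives the limit. In~\eqref{eq:Psi} we may replace $\Theta$ by $\min\{\Theta,1-1/q\}$. On $[0,1-1/q]$, the function $H_q$ is strictly increasing and strictly concave. Hence $\Psi_t=\Psi_0$ exactly when the constant $\Theta=\delta_*$ is admissible. If $\Psi_t<\Psi_0$, the two costs agree only when both vanish.
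\end{IEEEproof}

\begin{Remark}
For $t=1$ we get $\gamma_1^*(\delta)=\gamma_0^*(\min\{\delta,1-\kappa\})$. Thus, asymptotically and for typical requests, the bound $\delta\le1-(K-1)/N$ of~\cite{JKE} is the only restriction that secrecy imposes. For every $t$, a small positive constant $\Theta$ is admissible, so $\gamma_t^*(\delta)<H_q^{-1}(\kappa)$. The covering-code cost $H_q^{-1}(\kappa)$ of~\cite{KE} is the limit of~\eqref{eq:gstar} as $\delta\to0$.
\end{Remark}

We now state the entropy estimate. For $0<\theta\le1-1/q$, let $\mu_\theta$ be the law on $\FF$ with mass $1-\theta$ at zero and mass $\theta/(q-1)$ at each other element. Its entropy is $H_q(\theta)$.

\begin{Theorem}
\label{thm:entropy}
Fix $\gamma,\delta_1,\dots,\delta_m\in(0,1-1/q]$, and extend $(\delta_n)$ with period $m$. Let $\bD\in\FF^{K\times N}$ and $\bE\in\FF^{N\times L}$ have jointly independent entries, with $\bD(k,n)\sim\mu_{\delta_n}$ and $\bE(n,l)\sim\mu_\gamma$. Put $g=H_q(\gamma)$ and $h=\frac1m\sum_{n=1}^mH_q(\delta_n)$. Suppose that $K/N\to\kappa\in(0,1]$, $L/N\to\lambda\in(0,\infty)$, and
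\begin{align}
\frac g\kappa+\frac h\lambda<1 .
\label{eq:below}
\end{align}
Then $H(\bD,\bE\mid\bD\bE)=o(N^2)$. Equivalently,
\[
H(\bD\bE)=N(Kh+Lg)-o(N^2).
\]
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:entropy}.
\end{IEEEproof}

\begin{Remark}
The constant $1$ in~\eqref{eq:below} is optimal, since $H(\bD\bE)\le KL$. The restriction on $\kappa$ cannot simply be dropped. For uniform factors with $K=L=3N$, condition~\eqref{eq:below} holds, yet changes of basis in $\FF^N$ leave about $N^2$ symbols of uncertainty.
\end{Remark}

\begin{Remark}
The proof grows the system in batches and tracks the uncertainty $H(\bD,\bE\mid\bD\bE)$. A batch of servers raises it by at most $a+b$, where $a$ and $b$ are the uncertainties about their columns of $\bD$ and their rows of $\bE$. We show that a proportional batch of messages lowers it by about $a$, and a proportional batch of users by about $b$. These changes cancel, so $a$ and $b$ never have to be computed.
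\end{Remark}

\section{Achievable Design}
\label{sec:design}
Most of the servers realize a sparse product that passes the rank test and differs from $\bF$ by a matrix of small rank. The remaining servers supply that difference. We begin with a numerical case.

\subsection{Example Scheme}
\begin{Example}
Let $q=2$, $K=3N/4$, $L=N$ and $t=1$. With a fixed decoder, covering codes give $\gamma=H_2^{-1}(3/4)\approx0.21$.

Now allow $\delta=0.11$, so that $H_2(\delta)\approx1/2$. The choice of $\bD$ can carry about half of the $KL$ bits of $\bF$. The encoder must carry the other half, which needs $H_2(\gamma)\approx3/8$, or $\gamma\approx0.072$. Each user misses about $0.89N>K$ servers, so a typical $\bD$ passes the rank test. Secrecy is free at this point.

At $\delta=1/2$ the situation is different. Here $\gamma_0^*=0$, but a secure decoder cannot use a density above about $1/4$, and $\gamma_1^*\approx0.020$.
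\end{Example}

\subsection{General Scheme}
Assume that $\Lambda>1$.

\textbf{Step 1 (densities):} Take an optimal $\Theta$ in~\eqref{eq:Psi}, cap it at $1-1/q$, and multiply it by a factor slightly below one. Both constraints become strict. Approximate the resulting law by $m$ equally likely values $\delta_1,\dots,\delta_m\in(0,1-1/q]$, with mean $\bar\delta$ and mean entropy $h$. Take $\gamma'$ slightly below $\min\{\gamma,1-1/q\}$, and put $g=H_q(\gamma')$. By continuity, we can arrange that for some $\tau>0$,
\begin{gather}
\gamma'+2\tau<\gamma,\qquad\bar\delta+2\tau<\delta,\label{eq:slack}\\
\frac{1-\tau}{m}\sum_{n=1}^m(1-\delta_n)^t>\kappa,\label{eq:unseen}
\end{gather}
and $(1-\tau)(g/\kappa+h/\lambda)>1$. Now multiply $\gamma'$ and all the $\delta_n$ by a common factor in $(0,1)$, keeping the same names, so that
\begin{align}
(1-\tau)\Big(\frac g\kappa+\frac h\lambda\Big)=1-\eta,\qquad0<\eta<\frac{\tau^2}{100\kappa\lambda}.
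\label{eq:tune}
\end{align}
This preserves~\eqref{eq:slack} and~\eqref{eq:unseen}.

\textbf{Step 2 (main servers):} Put $N_1=\lfloor(1-\tau)N\rfloor$. Call a pair $(\bD_1,\bE_1)\in\FF^{K\times N_1}\times\FF^{N_1\times L}$ \emph{good} if
\begin{itemize}
\item every column of $\bE_1$ has weight at most $\gamma'N$,
\item $w_{\mathsf H}(\bD_1)\le\bar\delta KN$, and
\item $\bD_1$ passes the rank test~\eqref{eq:rank}.
\end{itemize}
The master node looks for a good pair with $\mathrm{Rank}(\bF-\bD_1\bE_1)\le\tau N$.

\textbf{Step 3 (correcting servers):} It writes $\bF-\bD_1\bE_1=\bD_2\bE_2$ with inner dimension $N-N_1$, and sets
\[
\bD=[\bD_1,\bD_2],\qquad\bE=[\bE_1\tr,\bE_2\tr]\tr .
\]

\textbf{Step 4 (masking):} As in~\cite{JKE}, the servers add a mask $\bz$ that is uniform on $\mathrm{Null}(\bD)$.

\subsection{Achievability Proof of Theorem~\ref{thm:region}}
\subsubsection{Verifying correctness and costs}
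Steps~3 and~4 give~\eqref{eq:correct}. There are at most $\tau N+1$ correcting servers, and they add at most $\tau+1/N$ to each cost. By~\eqref{eq:slack}, the costs are at most $\gamma$ and $\delta$ for large $N$.

\subsubsection{Verifying data secrecy}
Let $|\cT|\le t$. The columns of $\bD_1$ that $\cT$ does not observe have rank $K-|\cT|$. Unobserved columns of $\bD_2$ cannot raise this rank, because every unobserved column vanishes on $\cT$. So $\bD$ satisfies~\eqref{eq:rank}, and Lemma~\ref{lem:rank} applies.

\subsubsection{Verifying that Step 2 succeeds}
Draw $(\bD_1,\bE_1)$ as in Theorem~\ref{thm:entropy}, with $N_1$ servers and densities $\gamma',\delta_1,\dots,\delta_m$. We first show that this pair is good with probability $1-o(1)$. The two weight conditions follow from Hoeffding's inequality, since $N_1\le(1-\tau)N$.

For the rank test, fix $\cT$ with $|\cT|\le t$, and expose the rows in $\cT$. By~\eqref{eq:unseen} and Hoeffding's inequality, there is a constant $c_1>0$ such that at least $K+c_1N$ columns vanish on $\cT$, except with probability $e^{-\Omega(N)}$. Restrict the other rows to these columns. In a subspace of codimension $d$, some $d$ coordinates are functions of the rest. Hence each restricted row lies in the span of the earlier ones with probability at most $(1-\min_n\delta_n)^{c_1N}$. A union bound over the rows and the at most $(K+1)^t$ coalitions proves the claim.

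By~\eqref{eq:unseen} we have $\kappa<1-\tau$. Together with~\eqref{eq:tune}, this allows us to apply Theorem~\ref{thm:entropy}, which gives
\[
H(\bD_1\bE_1)=(1-\eta)KL-o(N^2).
\]
Let $\cS$ be the set of products of good pairs. Then $H(\bD_1\bE_1)\le1+\log|\cS|+o(1)KL$. For large $N$, it follows that
\[
\log|\cS|\ge KL-\tau^2N^2/50 .
\]
The next lemma, proved in Appendix~\ref{app:blow}, is a blowing-up lemma for the rank metric.

\begin{Lemma}
\label{lem:blow}
Fix $\tau>0$. For large $N$ and $K\le N$, let $\cS,\cS'\subseteq\FF^{K\times L}$ each have at least $q^{KL-\tau^2N^2/50}$ elements. Then $\mathrm{Rank}(\bX-\bX')\le\tau N$ for some $\bX\in\cS$ and $\bX'\in\cS'$.
\end{Lemma}

Let $\cS'$ be the set of request matrices for which Step~2 fails. The lemma forces $|\cS'|<q^{KL-\tau^2N^2/50}$. More than a quarter of all $K\times L$ matrices have full rank, so part~1 of Theorem~\ref{thm:region} follows. \hfill$\blacksquare$

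\subsection{Some forms of the optimal decoding matrix}
\begin{itemize}
\item \textbf{Equal fan-out:} For $t\le1$, and whenever $(1-\delta_*)^t\ge\kappa$, a constant $\Theta$ is optimal. All main servers can then reach about the same number of users.
\item \textbf{Unequal fan-out:} For $t\ge1$, a constant $\Theta$ yields at most $H_q(1-\kappa^{1/t})$, which tends to zero as $t$ grows. Taking $\Theta=0$ with probability $\kappa$, and constant otherwise, gives $\Psi_t\ge(1-\kappa)H_q(\delta/(1-\kappa))$ for every $t$. Against large coalitions, the optimum therefore needs servers of unequal fan-out.
\end{itemize}

\section{Conclusions}
\label{sec:concl}
We have found the asymptotic computation--communication tradeoff of one-shot multi-user linearly-separable computing over every fixed finite field, for almost all requests in the proportional regime with $\kappa<1$. It covers schemes without secrecy and schemes with perfect secrecy against coalitions of any fixed size. In each case the answer is a count of the admissible factors, and secrecy matters only through the number of decoding matrices that it excludes.

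The converse also bounds the worst-case request, but our achievability proof leaves an exceptional set, and we do not know whether that set is empty. The proof also gives no efficient way to find the factors. These two questions, and the case of coalitions that grow with $N$, are left open.

\appendices
\section{Proof of Lemma~\ref{lem:rank}}
\label{app:rank}
Fix $\cT$, and let $\mathcal B$ be the space of all $\mb b\in\FF^K$ for which $\mb b\tr\bD$ vanishes outside $S_{\cT}$. It contains every vector supported on $\cT$. The equality in~\eqref{eq:rank} says that it contains no others.

Suppose that some $\mb b\in\mathcal B$ is not supported on $\cT$. By~\eqref{eq:correct}, the coalition can compute $\mb b\tr\bD\mb A=\mb b\tr\bF\bw$. Since $\bF$ has rank $K$, this symbol is uniform and independent of the coalition's requests. So~\eqref{eq:secure} fails.

Conversely, assume~\eqref{eq:rank}, and let $\bz$ be uniform on $\mathrm{Null}(\bD)$. Then $\bz_{S_{\cT}}$ is uniform on a subspace. The annihilator of this subspace consists of the vectors in the row space of $\bD$ that are supported on $S_{\cT}$, so it is spanned by the $\mb d_k$ with $k\in\cT$. Given $\bw$, the view $\mb A_{S_{\cT}}$ is therefore uniform on the solutions of $\mb d_k\tr\mb A=\mb f_k\tr\bw$, $k\in\cT$. This law depends on $\bw$ only through the coalition's requests. \hfill$\blacksquare$

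\section{Converse Proof of Theorem~\ref{thm:region}}
\label{app:converse}
Consider a correct and $t$-secure scheme with costs at most $\gamma$ and $\delta$. Let $\theta_nK$ be the weight of column $n$ of $\bD$, so that $\frac1N\sum_n\theta_n\le\delta$. Draw $t$ users independently and uniformly. By Lemma~\ref{lem:rank}, they always miss at least $K-t$ servers. Taking expectations gives
\[
\frac1N\sum_{n=1}^N(1-\theta_n)^t\ge\frac{K-t}{N}.
\]
By~\eqref{eq:Psi} and upper semicontinuity,
\[
\frac1N\sum_{n=1}^NH_q(\theta_n)\le\Psi_t\Big(\delta,\frac{K-t}N\Big)\le\Psi_t(\delta,\kappa)+o(1).
\]
There are at most $(K+1)^N$ weight profiles, and each is shared by at most $q^{K\sum_nH_q(\theta_n)}$ matrices $\bD$. There are at most $q^{LNH_q(\gamma)}$ choices of $\bE$. Hence at most $q^{KL(\Lambda+o(1))}$ matrices $\bF$ have such a scheme. There are more than $q^{KL}/4$ full-rank matrices, so part~2 follows. \hfill$\blacksquare$

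\section{Proof of Theorem~\ref{thm:entropy}}
\label{app:entropy}
We first construct linear compressors that spread entropy evenly over subspaces. We then use them to decode two linearized versions of the product. Finally, we feed these into the growth argument.

\subsection{Thin random vectors}
A random vector $\bx\in\FF^s$ is \emph{$\rho$-thin} if
\[
H(\bx\mid\bx\bmod\cU)\le\rho\log|\cU|
\]
for every additive subgroup $\cU$ of $\FF^s$.

\begin{Lemma}
\label{lem:thin}
(i) A concatenation of $\rho$-thin vectors is $\rho$-thin.

(ii) Suppose that the law of $\bx\in\FF^s$ is invariant under the nonzero scalars, and under a set of invertible matrices that spans $\FF^{s\times s}$. Then $\bx$ is $(H(\bx)/s)$-thin.

In particular, a vector with entries of law $\mu_\theta$ is $H_q(\theta)$-thin.
\end{Lemma}
\begin{IEEEproof}
(i) Let $\cU_1$ be the projection of $\cU$ onto the first block, and let $\cU_2=\{\bu:(\mb0,\bu)\in\cU\}$. Then $|\cU|=|\cU_1||\cU_2|$. The coset $(\bx_1,\bx_2)\bmod\cU$ determines $\bx_1\bmod\cU_1$. Together with $\bx_1$, it also determines $\bx_2\bmod\cU_2$. The chain rule gives the claim.

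(ii) Put $\rho=H(\bx)/s$ and $\phi(\cU)=H(\bx\bmod\cU)+\rho\log|\cU|$. We must show that $\phi\ge H(\bx)$. Submodularity of entropy and the identity $|\cU\cap\cU'||\cU+\cU'|=|\cU||\cU'|$ give
\[
\phi(\cU\cap\cU')+\phi(\cU+\cU')\le\phi(\cU)+\phi(\cU').
\]
So the minimizers of $\phi$ are closed under sums, and there is a unique largest one. Every linear symmetry of the law preserves it. It is therefore a subspace invariant under all matrices, which means that it is $\{\mb0\}$ or $\FF^s$. At both of these, $\phi=H(\bx)$.
\end{IEEEproof}

We use two facts about entropies of sums. For independent $\bx,\by,\bz$, the Kaimanovich--Vershik inequality~\cite{KV} states that
\begin{align}
H(\bx+\by+\bz)-H(\bx+\by)\le H(\by+\bz)-H(\by).
\label{eq:KV}
\end{align}
The polynomial Freiman--Ruzsa theorem~\cite[Theorem~1.3]{GGMT} provides a constant $C_q$, independent of $s$, with the following property. If $\bv,\bv'\in\FF^s$ are i.i.d., then there is an additive subgroup $\cU$ such that an independent uniform $\bu\in\cU$ satisfies
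\begin{multline}
2H(\bv+\bu)-H(\bv)-H(\bu)\\
\le C_q\big(H(\bv-\bv')-H(\bv)\big).
\label{eq:PFR}
\end{multline}

\begin{Lemma}
\label{lem:diff}
For $\rho,\varepsilon\in(0,1)$, there is $d_0=d_0(q,\rho,\varepsilon)$ with the following property. Let $\bx\in\FF^s$ be $\rho$-thin and have the same law as $-\bx$. If $d\ge d_0$, then independent copies $\bx_1,\dots,\bx_d$ satisfy
\[
H(\bx_2-\bx_1,\dots,\bx_d-\bx_1)\ge dH(\bx)-\varepsilon s .
\]
\end{Lemma}
\begin{IEEEproof}
Let $Y_j=(\bx_2-\bx_1,\dots,\bx_j-\bx_1)$ and $e_j=H(\bx_1\mid Y_j)$. Since $H(Y_d)=dH(\bx)-e_d$, we assume that $e_d>\varepsilon s$ and seek a contradiction.

The $e_j$ are nonincreasing and lie in $[0,s]$. So some $j<d$ satisfies
\[
H(\bx_{j+1}-\bx_1\mid Y_j)-H(\bx)=e_j-e_{j+1}\le\frac s{d-1}.
\]
The left side is an average of nonnegative terms over the values $y$ of $Y_j$. Since $e_j>\varepsilon s$, the values with $H(\bx_1\mid Y_j=y)\ge\varepsilon s/2$ have total probability at least $\varepsilon/2$. The conditional law of $\bx_1$ at one of them gives a vector $\bv_0$, taken independent of $\bx$, with
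\[
H(\bv_0)\ge\frac{\varepsilon s}2,\qquad
H(\bx\pm\bv_0)-H(\bx)\le\frac{2s}{\varepsilon(d-1)}.
\]
Both signs are allowed because $\bx$ is symmetric.

Let $\bv_{i+1}$ be the difference of two independent copies of $\bv_i$, and fix an integer $r\ge1$. The entropies $H(\bv_i)$ are nondecreasing and at most $s$. So $H(\bv_{i+1})-H(\bv_i)\le s/r$ for some $i\in[r]$. Apply~\eqref{eq:PFR} to $\bv_i$. Its left side is a sum of two nonnegative terms, so
\begin{align*}
H(\bv_i+\bu)-H(\bv_i)&\le C_qs/r,\\
H(\bu)\ge H(\bv_i+\bu)-C_qs/r&\ge\varepsilon s/2-C_qs/r .
\end{align*}
The vector $\bv_i$ is a signed sum of $2^i$ independent copies of $\bv_0$. Repeated use of~\eqref{eq:KV} therefore gives
\begin{align*}
H(\bx+\bu)&\le H(\bx+\bv_i+\bu)\le H(\bx+\bv_i)+\frac{C_qs}r\\
&\le H(\bx)+\frac{2^{r+1}s}{\varepsilon(d-1)}+\frac{C_qs}r .
\end{align*}
On the other hand, thinness gives
\[
H(\bx+\bu)=H(\bu)+H(\bx\bmod\cU)\ge H(\bx)+(1-\rho)H(\bu).
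\]
Combining these bounds, we get
\[
(1-\rho)\Big(\frac\varepsilon2-\frac{C_q}r\Big)\le\frac{2^{r+1}}{\varepsilon(d-1)}+\frac{C_q}r .
\]
This is false if we first choose $r$ large and then $d_0$ large.
\end{IEEEproof}

\begin{Lemma}
\label{lem:compress}
Let $g=H_q(\gamma)<\rho<1$, $\sigma>g/\rho$ and $\varepsilon\in(0,1)$. Let $\bx\in\FF^n$ have i.i.d.\ entries of law $\mu_\gamma$. For all large $n$ and every $s\ge\sigma n$, there is $\bG\in\FF^{s\times n}$ such that $\bG\bx$ is $\rho$-thin and $H(\bx\mid\bG\bx)\le\varepsilon n$.
\end{Lemma}
\begin{IEEEproof}
Choose $d\ge\max\{2,d_0(q,\rho,\varepsilon/2)\}$, coprime to $q$, with $\frac g\rho\cdot\frac d{d-1}<\sigma$. Let $\by_0\sim\mu_\gamma$. Obtain $\by_{i+1}$ from $d$ independent copies of $\by_i$ by subtracting the first copy from each of the others. Thus $\by_i$ has length $(d-1)^i$, and it is a linear image of an i.i.d.\ array indexed by $[d]^i$.

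We check that Lemma~\ref{lem:thin}(ii) applies to $\by_i$. Taking differences identifies $\FF^{d-1}$ with $V=\FF^d/\langle\mb1\rangle$, so $\by_i$ is the image of the array in $V^{\otimes i}$. Its law is invariant under nonzero scalars, and under separate permutations of the $i$ indices. Write $\mb e_\alpha$ for the unit vectors of $\FF^d$. The identity minus the transposition $(\alpha\,\alpha')$ is the map
\[
\bz\mapsto(z_\alpha-z_{\alpha'})(\mb e_\alpha-\mb e_{\alpha'}).
\]
Composing with a permutation replaces the last factor by any $\mb e_\beta-\mb e_{\beta'}$ with $\beta\ne\beta'$. The functionals $z_\alpha-z_{\alpha'}$ span the dual of $V$. The vectors $\mb e_\beta-\mb e_{\beta'}$ span $V$, because $d\ne0$ in $\FF$. So the permutations span all linear maps of $V$, and their tensor products span all linear maps of $V^{\otimes i}$.

Let $r\ge0$ be the largest integer with $g(\frac d{d-1})^r\le\rho$. Since $H(\by_i)\le gd^i$, the vectors $\by_0,\dots,\by_r$ are $\rho$-thin. For $i<r$, Lemma~\ref{lem:diff} gives $H(\by_{i+1})\ge dH(\by_i)-\frac\varepsilon2(d-1)^i$. Therefore
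\[
\frac{H(\by_r)}{d^r}\ge g-\frac\varepsilon{2d}\sum_{i\ge0}\Big(1-\frac1d\Big)^i=g-\frac\varepsilon2 .
\]
The maximality of $r$ gives $(1-1/d)^r<\sigma$.

Apply the map that defines $\by_r$ to $\lfloor n/d^r\rfloor$ disjoint blocks of $\bx$. Discard the remaining inputs, and pad the output with zeros to length $s$. The result is $\rho$-thin by Lemma~\ref{lem:thin}(i). The entropy lost is at most $\varepsilon n/2+d^r$, which is at most $\varepsilon n$ for large $n$.
\end{IEEEproof}

\subsection{List decoding}
The next lemma allows arbitrary dependence among three random matrices. We will need this when one of them is resampled from a posterior law.

\begin{Lemma}
\label{lem:list}
Fix $s$ and $\theta<1$, and let $n\to\infty$ with $n'=O(n)$. Let $\bM\in\FF^{n'\times n}$ have independent entries, with laws in a fixed finite subset of $\{\mu_x:0<x\le1-1/q\}$. Let each of $\bX\in\FF^{s\times n'}$ and $\bY\in\FF^{s\times n}$ have independent columns, with laws in a fixed finite set. Suppose that column $j$ of $[\bX,\bY]$ is $\rho_j$-thin, and that $\sum_j\rho_j\le\theta n$. Then
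\[
H(\bX,\bY\mid\bM,\bX\bM+\bY)=o(n),
\]
uniformly over all couplings of $\bM$, $\bX$ and $\bY$.
\end{Lemma}
\begin{IEEEproof}
\textbf{Step 1 (typical pairs):} Fix $\theta'\in(\theta,1)$, and let $P_j$ be the law of column $j$. Call a pair with columns $\bz_j$ \emph{typical} if each $P_j(\bz_j)>0$ and every subspace $\cU\subseteq\FF^s$ satisfies
\[
\prod_jP_j(\bz_j\mid\bz_j\bmod\cU)\ge q^{-\theta'n\dim\cU}.
\]
Apply the law of large numbers to $\bX$ and to $\bY$ separately. By thinness, $(\bX,\bY)$ is typical with probability $1-o(1)$ under every coupling. Prescribing $s-j$ independent combinations of the rows is the same as prescribing the columns modulo a subspace of dimension $j$. Since conditional probabilities sum to one, we obtain:
\begin{itemize}
\item[($*$)] At most $q^{\theta'nj}$ typical pairs have prescribed values for $s-j$ given independent combinations of their rows.
\end{itemize}

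We will show that, with probability $1-o(1)$ over $\bM$, every equation $\bX\bM+\bY=\mb T$ has at most $n^C$ typical solutions, for a constant $C$. The entropy in the lemma is then at most $1+C\log n+o(1)\,s(n+n')=o(n)$.

The nontrivial Fourier coefficients of $\mu_x$ all equal $1-xq/(q-1)\in[0,1)$. Let $\beta<1$ be the largest of these values among the entries of $\bM$. Fix positive integers $\ell$ and $\omega$ with $(1-\theta')\ell\ge s+2$ and $\beta^\omega\le q^{-s\ell}$.

\textbf{Step 2 (a witness for a long list):} Suppose that some equation has more than $n^C$ typical solutions. Distinct solutions have distinct first components. Choose solutions $(\bX_i,\bY_i)$ for $i=0,\dots,\ell$ in turn, and write $\tilde\bX_i=\bX_i-\bX_0$ and $\tilde\bY_i=\bY_i-\bY_0$. For $i\ge1$, we require that some row of $\tilde\bX_i$ has Hamming distance more than $\omega s\ell$ from the span of the rows of the earlier $\tilde\bX_j$. Only polynomially many matrices violate this requirement, so the choice is possible if $C$ is large.

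Consider the span of the $s\ell$ rows of $\tilde\bX_1,\dots,\tilde\bX_\ell$. While its restriction to the remaining coordinates has a nonzero vector of weight at most $\omega$, delete the support of that vector. Each deletion lowers the dimension, so the deleted set $J$ has at most $\omega s\ell$ elements. On $J^c$, every nonzero vector of the span has weight more than $\omega$.

Let $r_i$ be the increase in rank on $J^c$ due to the rows of $\tilde\bX_i$. The distance requirement gives $r_i\ge1$. So $R=\sum_ir_i$ lies between $\ell$ and $s\ell$. We also have
\begin{align}
\tilde\bY_i=-\tilde\bX_i\bM,\qquad i\in[\ell].
\label{eq:witness}
\end{align}

\textbf{Step 3 (counting witnesses):} Fix $J$ and $(r_i)$, which can be done in polynomially many ways. Condition on the rows of $\bM$ in $J$. For each $i$, there are $s-r_i$ independent combinations of the rows of $\tilde\bX_i$ that agree on $J^c$ with combinations of earlier rows. There are $O(1)$ choices for the coefficients and for the discrepancies on $J$.

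Given these choices and the earlier pairs, the $s-r_i$ combinations of the rows of $\bX_i$ are determined. By~\eqref{eq:witness}, so are the same combinations of the rows of $\bY_i$, because a discrepancy supported on $J$ multiplies only known rows of $\bM$. By ($*$), the witness thus belongs to a family of $O(q^{\theta'n(s+R)})$ sequences. This family does not depend on the rows of $\bM$ outside $J$.

Fix a sequence in the family that has the rank and weight properties of Step~2. Choose $R$ of its difference rows that are independent on $J^c$. Then~\eqref{eq:witness} imposes $R$ linear equations on each column of $\bM$. Every nontrivial combination of these equations involves more than $\omega$ unexposed entries. By Fourier inversion, one column satisfies them with probability at most $q^{-R}+\beta^\omega\le q^{1-R}$.

The $n$ columns are independent, and
\[
\theta'(s+R)+1-R\le s+1-(1-\theta')\ell\le-1 .
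\]
So a witness exists with probability at most $n^{O(1)}q^{-n}$.
\end{IEEEproof}

\subsection{The linearized product}
\begin{Lemma}
\label{lem:linear}
In the setting of Theorem~\ref{thm:entropy}, let $\kappa$ and $\lambda$ be rational, and let $\varepsilon\in(0,1)$. There are positive integers $n_0$, $k_0=\kappa n_0$ and $l_0=\lambda n_0$ with $m\mid n_0$, and matrices $\bB\in\FF^{n_0\times l_0}$ and $\bB'\in\FF^{k_0\times n_0}$, such that the following hold under every coupling.

(i) If $\bP$ has the law of the first $n_0$ columns of $\bD$, and $\bQ$ has the law of $l_0$ columns of $\bE$, then
\[
H(\bP,\bQ\mid\bD,\bD\bQ+\bP\bB)\le\varepsilon n_0N+o(N).
\]

(ii) If $\bP$ has the law of $k_0$ rows of $\bD$, and $\bQ$ has the law of $n_0$ rows of $\bE$, then
\[
H(\bP,\bQ\mid\bE,\bP\bE+\bB'\bQ)\le\varepsilon n_0N+o(N).
\]
\end{Lemma}
\begin{IEEEproof}
Put $\varepsilon'=\varepsilon/(1+\lambda)$. By~\eqref{eq:below}, we can fix $\sigma$ with $g/\kappa<\sigma<1-h/\lambda$. Let $n_0$ be a large multiple of $m$ for which $k_0$ and $l_0$ are integers.

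(i) Choose $\rho$ with $g/\sigma<\rho<\kappa$. Then $g<\rho<1$, since $\kappa\le1$. Lemma~\ref{lem:compress} gives a matrix $\bG$ of size $\lceil\sigma l_0\rceil\times l_0$, with $\rho$-thin output and entropy loss at most $\varepsilon'l_0$.

The space $\mathrm{Null}(\bG)$ has dimension at least $\lambda(1-\sigma)n_0-1$, and $\lambda(1-\sigma)>h$. A row $\mb p\tr$ of $\bP$ has independent entries with total entropy $n_0h$. As $n_0$ grows, it lies with probability tending to one in a set of size $q^{n_0(h+o(1))}$. A uniformly random linear map into $\mathrm{Null}(\bG)$ then separates it from the rest of that set with probability tending to one. By Fano's inequality, for large $n_0$ there is $\bB$ with
\[
\bG\bB\tr=\mb0,\qquad H(\mb p\mid\mb p\tr\bB)\le\varepsilon'n_0 .
\]

Let $\mb T=\bD\bQ+\bP\bB$. Then $\bG\mb T\tr=(\bG\bQ\tr)\bD\tr$. Since $\rho<\kappa$, Lemma~\ref{lem:list} applies with $\bM=\bD\tr$, $\bX=\bG\bQ\tr$ and $\bY=\mb0$. It gives $H(\bG\bQ\tr\mid\bD,\mb T)=o(N)$. Next, $H(\bQ\mid\bG\bQ\tr)\le\varepsilon'l_0N$. Finally, $(\bD,\mb T,\bQ)$ determines $\bP\bB$, and $H(\bP\mid\bP\bB)\le\varepsilon'n_0K$. Adding the three bounds proves (i).

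(ii) Since $\kappa\le1$, we have $g<\sigma<1$, and also $\kappa>g/\sigma$. Apply Lemma~\ref{lem:compress} with thinness $\sigma$ and compression ratio $\kappa$. It gives $\bB'\in\FF^{k_0\times n_0}$ such that the columns of $\bB'\bQ$ are $\sigma$-thin, and $H(\bQ\mid\bB'\bQ)\le\varepsilon'n_0L$.

Column $n$ of $\bP$ is $H_q(\delta_n)$-thin. So the thinness parameters of $[\bP,\bB'\bQ]$ sum to $(h/\lambda+\sigma+o(1))L$, and $h/\lambda+\sigma<1$. Lemma~\ref{lem:list}, with $\bM=\bE$, $\bX=\bP$ and $\bY=\bB'\bQ$, completes the proof.
\end{IEEEproof}

\subsection{Growing the system}
In this subsection, $\bF=\bD\bE$ is the random product, and
\[
\Sigma(K,L,N)=H(\bD,\bE\mid\bF)=H(\bD,\bE)-H(\bF).
\]
Adding one user, message or server changes both $H(\bD,\bE)$ and $H(\bF)$ by $O(N)$. Hence $\Sigma$ is $O(N)$-Lipschitz in each argument. Since~\eqref{eq:below} is strict, it suffices to treat rational $\kappa$ and $\lambda$.

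Fix $\varepsilon\in(0,1)$, and take $n_0,k_0,l_0,\bB,\bB'$ from Lemma~\ref{lem:linear}. Let $\bD_*$ be the first $n_0$ columns of $\bD$, and let $\bE_*$ be the first $n_0$ rows of $\bE$. Define
\[
a(K,L,N)=H(\bD_*\mid\bF),\quad b(K,L,N)=H(\bE_*\mid\bF).
\]
Thus $0\le a\le n_0K$ and $0\le b\le n_0L$. We omit the last argument of $a$, $b$ and $\Sigma$ when it is $N$.

\textbf{Step 1 (adding servers):} Given $(\bD_*,\bE_*)$, knowing $\bF$ is the same as knowing the product formed by the other servers. These servers are independent of $(\bD_*,\bE_*)$. They have the same pattern of densities, because $m\mid n_0$. So the chain rule gives
\begin{align}
\Sigma(K,L)-\Sigma(K,L,N-n_0)&=H(\bD_*,\bE_*\mid\bF)\nonumber\\
&\le a(K,L)+b(K,L).
\label{eq:servers}
\end{align}

\textbf{Step 2 (adding messages):} Let $\bQ$ consist of $l_0$ fresh columns of $\bE$, and let $\bZ=\bD\bQ$ be the new columns of the product. Then
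\begin{align}
\Sigma(K,L+l_0)-\Sigma(K,L)=H(\bQ)-H(\bZ\mid\bF).
\label{eq:increment}
\end{align}
Put
\[
I_*=I(\bD_*;\bZ\mid\bF)=a(K,L)-a(K,L+l_0).
\]
We bound $H(\bZ+\bD_*\bB\mid\bF)$ from both sides.

For the lower bound, draw $\bP$ from the conditional law of $\bD_*$ given $(\bF,\bZ)$, conditionally independently of $(\bD,\bE,\bQ)$. Then $(\bF,\bZ,\bP)$ has the same law as $(\bF,\bZ,\bD_*)$. Moreover, $\bQ$ is independent of $(\bF,\bD)$, and $\bZ$ is a function of $(\bD,\bQ)$. Hence
\[
H(\bP,\bQ\mid\bF,\bD)=H(\bQ)+H(\bD_*\mid\bF,\bZ).
\]
By Lemma~\ref{lem:linear}(i),
\begin{align}
&H(\bZ+\bD_*\bB\mid\bF)=H(\bZ+\bP\bB\mid\bF)\nonumber\\
&\quad\ge H(\bD\bQ+\bP\bB\mid\bF,\bD)\nonumber\\
&\quad\ge H(\bP,\bQ\mid\bF,\bD)-H(\bP,\bQ\mid\bD,\bD\bQ+\bP\bB)\nonumber\\
&\quad\ge H(\bQ)+a(K,L+l_0)-\varepsilon n_0N-o(N).
\label{eq:lower}
\end{align}

For the upper bound, let $\bQ_*$ be the first $n_0$ rows of $\bQ$, and write $\bZ=\bZ_0+\bD_*\bQ_*$. The matrix $\bQ_*$ is independent of $(\bF,\bD_*,\bZ_0)$. It takes each value in $\FF^{n_0\times l_0}$ with probability at least $1/C$, where $C$ does not depend on $N$. For each such value $\bV$, define
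\begin{align*}
\phi(\bV)&=I(\bD_*;\bZ_0+\bD_*\bV\mid\bF)\\
&=H(\bZ_0+\bD_*\bV\mid\bF)-H(\bZ_0\mid\bF,\bD_*).
\end{align*}
We have $\phi\ge0$, and
\[
\Ex\,\phi(\bQ_*)=I(\bD_*;\bZ\mid\bF,\bQ_*)\le I_*+n_0l_0 .
\]
So $\phi(\bV)\le C(I_*+n_0l_0)$ for every $\bV$. We also have $H(\bZ_0\mid\bF,\bD_*)=H(\bZ\mid\bF,\bD_*,\bQ_*)\le H(\bZ\mid\bF)$. Therefore
\begin{align}
&H(\bZ+\bD_*\bB\mid\bF)\le H(\bZ+\bD_*\bB\mid\bF,\bQ_*)+n_0l_0\nonumber\\
&\quad=H(\bZ_0\mid\bF,\bD_*)+\Ex\,\phi(\bQ_*+\bB)+n_0l_0\nonumber\\
&\quad\le H(\bZ\mid\bF)+CI_*+O(1).
\label{eq:upper}
\end{align}
Combining~\eqref{eq:increment}, \eqref{eq:lower} and~\eqref{eq:upper} gives
\begin{align}
&\Sigma(K,L+l_0)-\Sigma(K,L)\le-a(K,L+l_0)\nonumber\\
&\quad+C\big[a(K,L)-a(K,L+l_0)\big]+\varepsilon n_0N+o(N).
\label{eq:messages}
\end{align}

\textbf{Step 3 (adding users):} This is Step~2 with rows and columns exchanged. Let $\bP$ consist of $k_0$ fresh rows of $\bD$, and let $\bZ=\bP\bE$. Draw $\bQ$ from the conditional law of $\bE_*$ given $(\bF,\bZ)$. Lemma~\ref{lem:linear}(ii) bounds $H(\bZ+\bB'\bE_*\mid\bF)$ from below, as in~\eqref{eq:lower}. In the upper bound, the first $n_0$ columns of $\bP$ take the role of $\bQ_*$. After enlarging $C$, we get
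\begin{align}
&\Sigma(K+k_0,L)-\Sigma(K,L)\le-b(K+k_0,L)\nonumber\\
&\quad+C\big[b(K,L)-b(K+k_0,L)\big]+\varepsilon n_0N+o(N).
\label{eq:users}
\end{align}

\textbf{Step 4 (telescoping):} Write $K^+=K+k_0$ and $L^+=L+l_0$. Add~\eqref{eq:servers}, \eqref{eq:messages}, and~\eqref{eq:users} with $L^+$ in place of $L$. This yields
\begin{align}
&\Sigma(K^+,L^+,N)-\Sigma(K,L,N-n_0)\nonumber\\
&\quad\le(C+1)\big[a(K,L)-a(K,L^+)\big]\nonumber\\
&\qquad+\big[b(K,L)-b(K,L^+)\big]\nonumber\\
&\qquad+(C+1)\big[b(K,L^+)-b(K^+,L^+)\big]\nonumber\\
&\qquad+2\varepsilon n_0N+o(N).
\label{eq:step}
\end{align}
To remove the three brackets, we average over parallel paths. Fix an integer $\nu\ge1$, and put
\[
\bar\Sigma_j=\frac1{\nu^2}\sum_{u,v=1}^{\nu}\Sigma\big((j+u)k_0,(j+v)l_0,jn_0\big).
\]
Then $\bar\Sigma_0=0$. Apply~\eqref{eq:step} with $K=(j+u)k_0$, $L=(j+v)l_0$ and $N=(j+1)n_0$. Along each of these $\nu^2$ paths, $K/N\to\kappa$ and $L/N\to\lambda$ as $j\to\infty$.

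The first two brackets telescope in $v$, and the third telescopes in $u$. The bounds $0\le a\le n_0K$ and $0\le b\le n_0L$ now give
\[
\bar\Sigma_{j+1}-\bar\Sigma_j\le\frac{C'(j+\nu)}{\nu}+2\varepsilon n_0^2(j+1)+o(j),
\]
where $C'$ depends on neither $j$ nor $\nu$. Sum over $j$, and use the Lipschitz property to pass to the given sequence $(K,L,N)$. We obtain
\[
\limsup_{N\to\infty}\frac{\Sigma(K,L,N)}{N^2}\le\varepsilon+\frac{C'}{2\nu n_0^2}.
\]
Letting $\nu\to\infty$ and then $\varepsilon\to0$ proves Theorem~\ref{thm:entropy}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:blow}}
\label{app:blow}
Put $\Delta=\tau^2N^2/50$ and $r=\lceil\tau N/4\rceil$. Let $\bV$ be uniform on $\FF^{r\times L}$.

\textbf{Step 1 (one row):} Let $P$ be a law on the row vectors of length $L$, and let $f=q^LP$ be its density relative to the uniform law. Under $P$, the mean of $\log f$ is $L-H(P)$. The mean of its negative part is at most $1$, since $-x\log x\le1$. So Markov's inequality gives
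\[
P(f>q^{r/2})\le2(L-H(P)+1)/r .
\]
Adding a uniform combination of the rows of $\bV$ changes the density to
\[
f^{\bV}(\by)=q^{-r}\sum_{\bu\in\FF^r}f(\by-\bu\tr\bV).
\]
Write $f=f_1+f_2$, where $f_1=f\cdot\mb1\{f\le q^{r/2}\}$. For an independent uniform $\by$, the points $\by-\bu\tr\bV$ are uniform and pairwise independent. Hence
\[
\Ex|f_1^{\bV}-\Ex f_1|\le(q^{-r}\Ex f_1^2)^{1/2}\le q^{-r/4}.
\]
Also, $\Ex|f_2^{\bV}-\Ex f_2|\le2\Ex f_2=2P(f>q^{r/2})$. On average over $\bV$, the total variation distance between the new law and the uniform law is therefore at most
\begin{align}
q^{-r/4}+2(L-H(P)+1)/r .
\label{eq:soft}
\end{align}

\textbf{Step 2 (all rows):} Let $\bX$ be uniform on $\cS$ and let $\mb U$ be uniform on $\FF^{K\times r}$, with $\bX$, $\mb U$ and $\bV$ independent. Subscripts denote rows. For each $k$, condition on $(\bV,\bX_{<k})$. Using fresh randomness, generate from $\bX_k+\mb U_k\bV$ a uniform row $\bY_k$ that is maximally coupled to it.

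Given $(\bV,\bX_{<k})$, the pair $(\bX_k,\mb U_k)$ is independent of $\bY_{<k}$. So $\bY_k$ is uniform given $\bY_{<k}$, and $\bY$ is uniform on $\FF^{K\times L}$. By the chain rule,
\[
\sum_{k=1}^K\big(L-H(\bX_k\mid\bX_{<k})\big)=KL-\log|\cS|\le\Delta .
\]
The matrix $\bY-\bX$ agrees with $\mb U\bV$, except on the rows where the coupling fails. Hence~\eqref{eq:soft} gives
\begin{align*}
\Ex\,\mathrm{Rank}(\bY-\bX)&\le r+Kq^{-r/4}+2(\Delta+K)/r\\
&\le0.41\,\tau N+O(1).
\end{align*}

\textbf{Step 3 (two sets):} In the same way, couple a uniform $\bX'\in\cS'$ to a uniform matrix. Join the two couplings along $\bY$. By the triangle inequality, $\Ex\,\mathrm{Rank}(\bX-\bX')\le0.82\,\tau N+O(1)$. This is less than $\tau N$ for large $N$, so some pair has the required rank. \hfill$\blacksquare$

\end{document}
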